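\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\trace}{\operatorname{Tr}}

\title{\Large\bf A Heat-Flow Comparison for Nonlinear Gaussian PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mallat and Zeitouni conjectured that no orthonormal basis beats the Karhunen--Lo\`eve (KL) basis when a Gaussian vector is approximated by its $d$ largest coefficients. They proved this for $d=1$, and it is trivial when the covariance has rank $r\le d$. We prove the conjecture at rank $r=d+1$, for every $d$ and in every ambient dimension, in a stronger form: the KL reconstruction error is \emph{stochastically} smallest. This follows from a sharp inequality, valid for every covariance, for products of log-concave functions of the squared coefficients. The same inequality shows, at every rank, that the KL basis minimizes all exponential moments of all additive concave sparsity costs. It also gives an exponential-moment comparison of best $d$-term errors for every $d$. The proof never decouples the rotated coordinates. It runs a heat flow through the nested principal subspaces and applies the maximum principle after a Legendre transform. The conjecture itself is not settled here for $2\le d\le r-2$.
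\end{abstract}

\section{Introduction}

Principal component analysis gives the best linear approximation of a random vector: among subspaces of dimension $d$, the top eigenspace of the covariance leaves the least mean-square error. Compression schemes usually do something more flexible. They expand each sample in a fixed basis and keep the $d$ coefficients that happen to be largest. The variational principle behind PCA says nothing about which basis is best for this rule. For Gaussian data, the expected answer is again the eigenbasis, or Karhunen--Lo\`eve (KL) basis.

Write $y^2=(y_1^2,\dots,y_p^2)$, and let $\Err_d(y^2)$ be the sum of the $p-d$ smallest entries of $y^2$.

\begin{conjecture}[\citealp{MZ}]\label{conj}
Let $X$ be a centered Gaussian vector in $\RR^p$ with independent coordinates. For every $U\in O(p)$ and $1\le d<p$,
\[
\E\Err_d(X^2)\le \E\Err_d\bigl((UX)^2\bigr).
\]
\end{conjecture}

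The conjecture is the first entry in the problem list of \citet{Bandeira}. It concerns only the average error. A user who must meet a distortion target on each sample would ask for more, namely that no rotation make a large error less likely. We study this stronger question. Let $r$ be the rank of the covariance. If $r\le d$, the KL error is zero. The first rank at which the KL basis must discard a coefficient is $r=d+1$.

\paragraph{Prior work and obstacles.}
\citet{MZ} settled $d=1$. They used \v{S}id\'ak's inequality to replace the coordinates of $UX$ by independent ones with the same variances, and then applied majorization. The replacement step is false in general. Van Handel's counterexample, recorded in their note, has $p=3$ and $d=2$, so a single discarded coefficient already defeats it. The exact size of this failure is the subject of a separate conjecture \citep{Kunisky}.

The general results are approximate. \citet{LT}, building on \citet{GLSW}, proved Conjecture~\ref{conj} up to a universal factor. \citet{GJL} proved its retained-energy form up to a factor $1+O(d^{-1/2})$. They relax the selection rule to a fixed threshold, compare bases by Schur's theorem and Karamata's inequality, and pay the correlation gap of the uniform matroid. Both arguments use only the marginal laws of the rotated coordinates, and \citet{GJL} point out that an exact result will probably have to use their joint law.

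Exact comparisons involving the joint law are known when the covariance is an orthogonal projection. They come from the study of sections of cubes and $\ell_q$ balls \citep{Vaaler,MP}. In particular, \citet{BGMN} compare the Gaussian measure of cube sections, and Gaussian Laplace transforms of $\|\cdot\|_q^q$, with their values on coordinate subspaces. These are the closest predecessors of our inequality. Conjecture~\ref{conj} requires arbitrary spectra. At rank $d+1$ it also involves the event that a vector is \emph{far} from all sparse vectors, which is not convex.

\paragraph{Our result and proof sketch.}
Theorem~\ref{thm} shows that, when $r=d+1$,
\[
\PP\bigl(\Err_d(X^2)\ge t\bigr)\le\PP\bigl(\Err_d((UX)^2)\ge t\bigr)
\qquad\text{for all }t\ge0 .
\]
No assumption is made on $p$, $d$ or the nonzero eigenvalues. In particular, Conjecture~\ref{conj} holds for $d=p-1$ in every dimension. Together with the case $d=1$, it also holds for every covariance of rank at most three.

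The source of this comparison is an inequality that holds at every rank. In its simplest form it reads
\begin{equation}\label{eq:simple}
\E\prod_{i=1}^p\chi\bigl((UX)_i^2\bigr)\ \ge\ \E\prod_{i=1}^p\chi(X_i^2)
\qquad\text{for every log-concave }\chi\ge0 .
\end{equation}
The function $x\mapsto\chi(x^2)$ need not be log-concave, or even unimodal. The full version first compresses the $p$ squared coordinates to $r$ numbers by water-filling. This keeps the inequality informative when the covariance is singular and $\chi(0)=0$.

The proof has two steps. First, we write $UX$ as a sum of independent isotropic Gaussian vectors on the nested principal subspaces. For $X$ these subspaces are coordinate subspaces, and the heat flow of a product stays a product. Water-filling extends this product solution from $\RR^k$ to $\RR^p$. Second, we compare the extension with the heat flow on an arbitrary $k$-dimensional subspace. After a Legendre transform, the gradient terms of the two flows cancel. What remains is the trace of the inverse of a compressed Hessian, and Cauchy interlacing bounds it by its value in the coordinate model.

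Several ingredients are borrowed. Proving Gaussian inequalities by the parabolic maximum principle follows \citet{Borell03} and \citet{BH}, and doubling the variables is standard for viscosity solutions \citep{CIL}. The Legendre-transformed flow is known in physics from \citet{Wetterich}. The water-filling vector appears in the formula for the $k$-support norm \citep{AFS}. The moment inequality inside Lemma~\ref{lem:lc} is classical \citep{Borell73}.

\paragraph{Discussion.}
Many criteria for choosing a basis have the form $\sum_i\psi(y_i^2)$ with $\psi$ concave. Examples are the entropy of \citet{CW}, the ideal denoising risk $\sum_i\min(y_i^2,\tau)$ of \citet{DJ}, and $\|y\|_q^q$ for $0<q\le2$. Karamata's inequality shows that the KL basis minimizes the mean of each such cost. For the denoising risk, this is the first step of \citet{GJL}. Inequality \eqref{eq:simple} upgrades the mean to every exponential moment, a quantity that the marginal laws do not determine.

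We fall short of the full conjecture. After water-filling, a superlevel set of $\Err_d$ is a product set when $r=d+1$, and this is no longer so at larger rank. For $2\le d\le r-2$ we obtain only the approximate comparison in Theorem~\ref{thm}(c).

\section{Preliminaries}

For $u\in\RR_+^p$, let $u_{[1]}\ge\dots\ge u_{[p]}$ be its entries in non-increasing order, and put
\[
\Err_j(u)=\sum_{i>j}u_{[i]},\qquad 0\le j<p.
\]
The number $\sqrt{\Err_j(y^2)}$ is the distance from $y$ to the set of $j$-sparse vectors, so it is $1$-Lipschitz in $y$.

Let $Z,Z_1,\dots,Z_p$ be independent standard Gaussian variables. Fix eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$, with $1\le r\le p$, and set $\lambda_i=0$ for $i>r$. Fix $U\in O(p)$ and write
\[
X=(\sqrt{\lambda_i}\,Z_i)_{i\le p},\qquad Y=UX .
\]
Thus $X$ and $Y$ are the coefficients of one Gaussian vector in the KL basis and in an arbitrary orthonormal basis. Let $V_k$ be the span of the first $k$ columns of $U$.

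We write $u\preceq a$ if $u$ is majorized by $a$, padding the shorter vector with zeros. We use two standard facts \citep[Theorem II.3.1 and Corollary III.1.5]{Bhatia}. \emph{Karamata's inequality} says that $\sum h(u_i)\le\sum h(a_i)$ when $h$ is convex and $u\preceq a$ have equal length. \emph{Cauchy interlacing} implies that the $j$th largest eigenvalue of a compression of a symmetric matrix is at most the $j$th largest eigenvalue of the matrix.

For $1\le k\le p$, define the \emph{water level} and the \emph{water-filling vector} of $u$ by
\begin{equation}\label{eq:W}
c_k(u)=\min_{0\le j<k}\frac{\Err_j(u)}{k-j},
\qquad
W_k(u)=\bigl(\max\{u_{[i]},c_k(u)\}\bigr)_{i=1}^k\in\RR_+^k .
\end{equation}
Each map $y\mapsto\sqrt{W_k(y^2)_i}$ is $1$-Lipschitz, because minima and maxima preserve this property.

\section{Main Theorem and Its Proof}

\begin{theorem}[Heat-flow comparison for nonlinear Gaussian PCA]\label{thm}
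For every upper semicontinuous log-concave function $\chi:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:main}
\E\prod_{i=1}^r\chi\bigl(W_r(Y^2)_i\bigr)\ \ge\ \prod_{i=1}^r\E\,\chi(\lambda_iZ^2),
\end{equation}
with equality when $U=I$. Consequently:
\begin{enumerate}
\item[(a)] If $r=d+1$, then for every $t\ge0$,
\[
\PP\bigl(\Err_d(X^2)\ge t\bigr)\le\PP\bigl(\Err_d(Y^2)\ge t\bigr).
\]
In particular, Conjecture~\ref{conj} holds whenever $r\le d+1$.
\item[(b)] For every $r$, every continuous concave $\psi:[0,\infty)\to\RR$ and every $\theta>0$,
\[
\E\exp\Bigl(\theta\sum_{i=1}^p\psi(X_i^2)\Bigr)\le\E\exp\Bigl(\theta\sum_{i=1}^p\psi(Y_i^2)\Bigr).
\]
\item[(c)] For every $r$, every $1\le d<p$, every $\theta>0$ and every $0<\varepsilon<1$,
\[
\E\exp\bigl((1-\varepsilon)\theta\Err_d(X^2)\bigr)\le\Bigl(1+\frac d\varepsilon\Bigr)\E\exp\bigl(\theta\Err_d(Y^2)\bigr).
\]
\end{enumerate}
The expectations are allowed to be infinite.
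\end{theorem}

Most of the work is done for $\chi=e^\phi$ with $\phi$ \emph{regular}, meaning concave, piecewise linear with finitely many pieces, and eventually constant. Then $x\mapsto\phi(x^2)$ is bounded and Lipschitz. We fix such a $\phi$ in Sections~\ref{sec:one}--\ref{sec:flow}. We first study the flow in one variable, then extend it to $\RR^p$, and then compare it with the flow on $V_k$. Section~\ref{sec:end} removes the regularity assumption and derives (a)--(c).

\subsection{The one-dimensional flow and its Legendre transform}\label{sec:one}

For $s>0$ and $x\in\RR$, put
\[
\ell_s(x)=\log\E\exp\phi\bigl((x+\sqrt s\,Z)^2\bigr).
\]
This function is even and smooth, and $\partial_s\ell_s=\frac12(\ell_s''+\ell_s'^2)$. It inherits the bound and the Lipschitz constant of $x\mapsto\phi(x^2)$.

\begin{lemma}[Concavity in the squared variable persists]\label{lem:lc}
The function $u\mapsto\ell_s(\sqrt u)$ is concave. Equivalently, $\ell_s'(x)/x$ is non-increasing on $(0,\infty)$.
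\end{lemma}

\begin{proof}
Put $z=x^2/(2s)$ and $g(t)=e^{-t+\phi(2st)}$. The Poisson expansion of the noncentral chi-square law gives
\[
e^{\ell_s(x)}=e^{-z}G(z),\qquad G(z)=\sum_{n\ge0}a_n\frac{z^n}{n!},\qquad
a_n=\frac1{\Gamma(n+\frac12)}\int_0^\infty t^{n-1/2}g(t)\,dt .
\]
We claim that $a_{n+1}/a_n$ is non-increasing. Fix $n\ge1$, and choose $A,b>0$ with $a_j=Ab^{-j-1/2}$ for $j=n-1,n$. Then $h(t)=g(t)-Ae^{-bt}$ is orthogonal to $t^{n-3/2}$ and $t^{n-1/2}$. Unless $h$ vanishes identically, it therefore changes sign at least twice. Since $\log g$ is concave, the signs must be $-,+,-$, with changes at some points $t_1<t_2$. Hence
\[
\int_0^\infty t^{n+1/2}h(t)\,dt=\int_0^\infty(t-t_1)(t-t_2)\,t^{n-3/2}h(t)\,dt\le0 .
\]
In either case $a_{n+1}\le Ab^{-n-3/2}=a_n^2/a_{n-1}$, which proves the claim.

For $z>0$, let $N$ have the law $\PP(N=n)=a_nz^n/(n!\,G(z))$. Then $G'/G=\E[a_{N+1}/a_N]$, and
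\[
z\,(G'/G)'(z)=\operatorname{Cov}(N,\,a_{N+1}/a_N)\le0 .
\]
So $\log G$ is concave.
\end{proof}

Now define
\begin{equation}\label{eq:gamma}
\gamma_s(m)=\max_{x\in\RR}\Bigl\{-\ell_s(x)-\frac{(m-x)^2}{2s}\Bigr\}.
\end{equation}
At $m=0$ we read $\gamma_s'(m)/m$ as $\gamma_s''(0)$.

\begin{lemma}[The transformed flow]\label{lem:gamma}
The function $\gamma_s(m)$ is even in $m$ and smooth in $(m,s)$. Moreover:
\begin{enumerate}
\item[(i)] $-\ell_s(m)\le\gamma_s(m)\le\sup|\phi|$, and $\gamma_s(0)=-\ell_s(0)$.
\item[(ii)] $1+s\gamma_s''>0$, and
$\displaystyle \partial_s\gamma_s=\frac1{2s}\Bigl(1-\frac1{1+s\gamma_s''}\Bigr)$.
\item[(iii)] The function $u\mapsto\gamma_s(\sqrt u)$ is convex. For $0\le b\le m$,
\[
\gamma_s''(m)\ge\frac{\gamma_s'(b)}b>-\frac1s .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\ell_s(x)+x^2/(2s)$ is the logarithm of the Laplace transform, at $x/s$, of a measure with a positive density. Hence $1+s\ell_s''>0$. As $\ell_s'$ is bounded, the map
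\[
x\longmapsto m=x+s\ell_s'(x)
\]
is an odd increasing diffeomorphism of $\RR$. Its inverse gives the unique maximizer in \eqref{eq:gamma}. This proves evenness, smoothness and the value at $0$. The lower bound in (i) comes from $x=m$, and the upper bound from $|\ell_s|\le\sup|\phi|$.

Differentiating at the maximizer gives $\gamma_s'(m)=(x-m)/s=-\ell_s'(x)$, and
\[
1+s\gamma_s''(m)=\frac{dx}{dm}=\frac1{1+s\ell_s''(x)},
\qquad
\partial_s\gamma_s(m)=-\partial_s\ell_s(x)+\tfrac12\ell_s'(x)^2=-\tfrac12\ell_s''(x).
\]
These identities give (ii).

By Lemma~\ref{lem:lc}, the positive ratio $m/x=1+s\ell_s'(x)/x$ is non-increasing for $x>0$. So $\gamma_s'(m)/m=(x/m-1)/s$ is non-decreasing for $m>0$. This is the convexity in (iii). It also implies
\[
\gamma_s''(m)\ge\frac{\gamma_s'(m)}m\ge\frac{\gamma_s'(b)}b\ge\gamma_s''(0)>-\frac1s. \qedhere
\]
\end{proof}

\subsection{Water-filling and interlacing}\label{sec:water}

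The vector $W_k(u)$ is the least majorant of $u$ with $k$ entries. We also need a nearby majorant that depends linearly on $u$.

\begin{lemma}[Least sparse majorant]\label{lem:water}
Let $u\in\RR_+^p$ and $c=c_k(u)$. Let $j$ be the largest minimizer in \eqref{eq:W}, and let $J$ index $j$ largest entries of $u$. For $v\in\RR_+^p$, let $a(v)\in\RR_+^k$ consist of the entries $(v_i)_{i\in J}$ and $k-j$ copies of $\frac1{k-j}\sum_{i\notin J}v_i$. Then:
\begin{enumerate}
\item[(i)] $a(u)$ is a permutation of $W_k(u)$, and its smallest entry is $c$.
\item[(ii)] $v\preceq a(v)$ for all $v\in\RR_+^p$ near $u$. In particular, $u\preceq W_k(u)$.
\item[(iii)] If $a\in\RR_+^k$ and $u\preceq a$, then $W_k(u)\preceq a$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Err_j(u)=(k-j)c$. If $j\ge1$, then $\Err_{j-1}(u)\ge(k-j+1)c$, so $u_{[j]}\ge c$. If $j<k-1$, then $\Err_{j+1}(u)>(k-j-1)c$, so $u_{[j+1]}<c$. If $j=k-1$, then $u_{[k]}\le\Err_{k-1}(u)=c$. This proves (i).

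For $v$ near $u$, each $v_i$ with $i\notin J$ is at most $c'=\frac1{k-j}\sum_{i\notin J}v_i$. This follows from the strict inequality above when $j<k-1$, and it is automatic when $j=k-1$. A nonnegative vector with entries at most $c'$ and sum $(k-j)c'$ is majorized by $k-j$ copies of $c'$. Appending $(v_i)_{i\in J}$ to both vectors proves (ii).

For (iii), the sum of the $i$ largest entries of $a$ is concave in $i$. It is at least the corresponding sum for $W_k(u)$ when $i\le j$, and the two sums agree when $i=k$. Between $j$ and $k$ the sums for $W_k(u)$ are affine in $i$, so the inequality holds there too.
\end{proof}

For $m\in\RR^p$, define
\[
\Gamma_k(m,s)=\sum_{i=1}^k\gamma_s\Bigl(\sqrt{W_k(m^2)_i}\Bigr).
\]
This function is bounded and continuous. By Lemmas~\ref{lem:gamma}(iii) and~\ref{lem:water}(iii) and Karamata's inequality,
\begin{equation}\label{eq:least}
\Gamma_k(m,s)\le\sum_{i=1}^k\gamma_s(\sqrt{a_i})
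\qquad\text{whenever }a\in\RR_+^k\text{ and }m^2\preceq a .
\end{equation}
For $k<p$, apply this with $k+1$ in place of $k$ and with $a=(W_k(m^2),0)$. We get
\begin{equation}\label{eq:drop}
\Gamma_{k+1}(m,s)\le\Gamma_k(m,s)-\ell_s(0).
\end{equation}

The next lemma is where a general subspace is compared with a coordinate subspace.

\begin{lemma}[Differential inequality on every subspace]\label{lem:test}
Let $V\subseteq\RR^p$ have dimension $k$, and let $m\in\RR^p$. There is a function $\Psi(m',s)$, of class $C^2$ in $m'$ and $C^1$ in $s$, with the following properties for all $s>0$.
\begin{enumerate}
\item[(i)] $\Psi(m',s)\ge\Gamma_k(m',s)$ on a neighborhood of $m$ that does not depend on $s$, with equality at $m'=m$.
\item[(ii)] The compression $B$ of $I+s\nabla^2\Psi(m,s)$ to $V$ is positive definite, and
\[
2s\,\partial_s\Psi(m,s)\ge k-\trace B^{-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
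Take $j$, $J$ and $c$ from Lemma~\ref{lem:water} with $u=m^2$. Put $n=k-j$ and $b=\sqrt c$, and define
\[
\Psi(m',s)=\sum_{i\in J}\gamma_s(m_i')+n\,\gamma_s\Bigl(\frac{|m'_{J^c}|}{\sqrt n}\Bigr).
\]
It has the stated regularity because $\gamma_s$ is smooth and even. Lemma~\ref{lem:water} and \eqref{eq:least} give (i).

Let $x_1,\dots,x_k$ be the square roots of the entries of $W_k(m^2)$. They are the numbers $|m_i|\ge b$ for $i\in J$, together with $n$ copies of $b$. The Hessian $\nabla^2\Psi(m,s)$ has the eigenvalues
\[
\gamma_s''(|m_i|)\quad(i\in J),\qquad
\gamma_s''(b)\quad(\text{once}),\qquad
\gamma_s'(b)/b\quad(p-j-1\text{ times}).
\]
By Lemma~\ref{lem:gamma}(iii), every $\gamma_s''(x_i)$ is at least $\gamma_s'(b)/b>-1/s$. Thus $I+s\nabla^2\Psi$ is positive definite, and so is $B$. Also, the $k$ largest eigenvalues of the Hessian are the first $j+1$ in the list and $n-1$ copies of $\gamma_s'(b)/b\le\gamma_s''(b)$. Cauchy interlacing now gives
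\[
\trace B^{-1}\ge\sum_{i=1}^k\frac1{1+s\gamma_s''(x_i)} .
\]
By Lemma~\ref{lem:gamma}(ii), the right side equals $k-2s\,\partial_s\Psi(m,s)$.
\end{proof}

\subsection{The flow through the principal subspaces}\label{sec:flow}

For $y\in\RR^p$ and $s\ge0$, put
\[
f(y)=\sum_{i=1}^r\phi\bigl(W_r(y^2)_i\bigr),\qquad
Y_s=U\bigl(\sqrt{\min(\lambda_i,s)}\,Z_i\bigr)_{i\le p},\qquad
w(y,s)=\log\E\,e^{f(y+Y_s)} .
\]
The function $f$ is bounded and Lipschitz, say with constant $L$. Hence $w$ is bounded, continuous, and $L$-Lipschitz in $y$. Note that $Y_{\lambda_1}=Y$.

When $\lambda_{k+1}<s\le\lambda_k$, the vector $Y_s$ has the law of $Y_{\lambda_{k+1}}$ plus an independent isotropic Gaussian vector on $V_k$ of variance $s-\lambda_{k+1}$. So the restriction of $w$ to $V_k\times(\lambda_{k+1},\lambda_k]$ is smooth and satisfies
\begin{equation}\label{eq:heat}
\partial_sw=\tfrac12\Delta w+\tfrac12|\nabla w|^2,
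\end{equation}
where the spatial derivatives are taken within $V_k$. For $1\le k\le r$ and $s>0$, define
\[
D_k(s)=\inf_{y,m\in V_k}\Bigl\{w(y,s)+\Gamma_k(m,s)+\frac{|m-y|^2}{2s}\Bigr\}.
\]

\begin{lemma}[Monotonicity]\label{lem:mono}
If $s_0>0$ and $\lambda_{k+1}\le s_0\le s_1\le\lambda_k$, then $D_k(s_1)\ge D_k(s_0)$.
\end{lemma}

\begin{proof}
Suppose not. Choose $\delta>0$ with $D_k(s_1)+\delta s_1<D_k(s_0)+\delta s_0$. For $\eta>0$, consider
\[
H(y,m,s)=w(y,s)+\Gamma_k(m,s)+\frac{|m-y|^2}{2s}+\delta s+\eta|y|^2
\]
on $V_k\times V_k\times[s_0,s_1]$. Since $w$ and $\Gamma_k$ are bounded and continuous, $H$ attains its minimum at some point $(y,m,s)$. For small $\eta$, the choice of $\delta$ forces $s>s_0$. Comparing with $H(0,0,s)$ shows that $\eta|y|^2$ is bounded uniformly in $\eta$. Thus $\eta|y|=O(\sqrt\eta)$.

Apply Lemma~\ref{lem:test} at $m$ with $V=V_k$, and replace $\Gamma_k$ by $\Psi$ in $H$. By part (i) of that lemma, the new function still has a local minimum at $(y,m,s)$.

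The first-order condition in $y$ is $(m-y)/s=\nabla w+2\eta y$. Since $|\nabla w|\le L$, it gives
\begin{equation}\label{eq:grad}
\tfrac12|\nabla w|^2-\frac{|m-y|^2}{2s^2}=O(\sqrt\eta).
\end{equation}
The second-order condition in $(y,m)$, multiplied by $s$, says that for all $\xi,\zeta\in V_k$,
\[
s\langle\nabla^2w\,\xi,\xi\rangle+(1+2\eta s)|\xi|^2-2\langle\xi,\zeta\rangle+\langle B\zeta,\zeta\rangle\ge0 .
\]
Take $\zeta=B^{-1}\xi$ and sum over an orthonormal basis of $V_k$. We obtain $s\Delta w\ge\trace B^{-1}-k-2\eta sk$. Adding the inequality in Lemma~\ref{lem:test}(ii) gives
\begin{equation}\label{eq:hess}
\tfrac12\Delta w+\partial_s\Psi\ge-\eta k .
\end{equation}
Finally, since $s>s_0$, the left derivative in $s$ is nonpositive at the minimum. By \eqref{eq:heat}, \eqref{eq:grad} and \eqref{eq:hess},
\[
0\ge\tfrac12\Delta w+\tfrac12|\nabla w|^2+\partial_s\Psi-\frac{|m-y|^2}{2s^2}+\delta
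\ge\delta-\eta k-O(\sqrt\eta).
\]
This is impossible for small $\eta$.
\end{proof}

\subsection{Proof of the theorem and its consequences}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{Regular functions.} Let $\chi=e^\phi$ with $\phi$ regular. As $s\downarrow0$, the Lipschitz bounds give $w(y,s)\to f(y)$ and $\ell_s(x)\to\phi(x^2)$ uniformly. By Lemma~\ref{lem:gamma}(i), $\Gamma_r(m,s)\ge-f(m)-o(1)$ uniformly in $m$. Therefore
\[
D_r(s)\ge\inf_{y,m}\Bigl\{-L|m-y|+\frac{|m-y|^2}{2s}\Bigr\}-o(1)=-\frac{L^2s}2-o(1).
\]
Lemma~\ref{lem:mono} then gives $D_r(\lambda_r)\ge0$.

For $k<r$, Lemma~\ref{lem:mono}, inequality \eqref{eq:drop} and the inclusion $V_k\subset V_{k+1}$ give
\[
D_k(\lambda_k)\ge D_k(\lambda_{k+1})\ge D_{k+1}(\lambda_{k+1})+\ell_{\lambda_{k+1}}(0).
\]
Iterating, $D_1(\lambda_1)\ge\sum_{i=2}^r\ell_{\lambda_i}(0)$. On the other hand, taking $y=m=0$ shows that $D_1(\lambda_1)\le w(0,\lambda_1)-\ell_{\lambda_1}(0)$. Hence
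\[
\log\E\,e^{f(Y)}=w(0,\lambda_1)\ge\sum_{i=1}^r\ell_{\lambda_i}(0),
\]
which is \eqref{eq:main}.

\emph{General functions.} Next let $\phi$ be a minimum of finitely many affine functions, with final slope $-\beta\le0$. Then $\phi(u)+\beta u$ is regular. The entries of $W_r(Y^2)$ sum to $|Y|^2=|X|^2$. Weighting by $e^{-\beta|X|^2}$ replaces each $\lambda_i$ by $\lambda_i/(1+2\beta\lambda_i)$, and it multiplies both sides of \eqref{eq:main} by $\prod_i(1+2\beta\lambda_i)^{-1/2}$. So \eqref{eq:main} for $e^\phi$ follows from the regular case with the new eigenvalues.

If $\chi$ is bounded, then $\log\chi$ is the infimum of countably many affine functions, and we may take the first of them to be constant. Thus $\chi$ is a decreasing limit of functions of the kind just treated, and dominated convergence applies. For unbounded $\chi$, use $\min(\chi,M)$ and let $M\to\infty$. When $U=I$, Lemma~\ref{lem:water} shows that $W_r(X^2)$ is a permutation of $(X_1^2,\dots,X_r^2)$, so equality holds.

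\emph{Part (a).} Let $r=d+1$ and take $\chi=\mathbf 1_{[t,\infty)}$. The smallest entry of $W_r(Y^2)$ is $c_r(Y^2)$. The choice $j=d$ in \eqref{eq:W} gives $c_r(Y^2)\le\Err_d(Y^2)$. Also $\Err_d(X^2)=\min_{i\le r}X_i^2$. Therefore
\[
\PP\bigl(\Err_d(Y^2)\ge t\bigr)\ge\PP\bigl(c_r(Y^2)\ge t\bigr)
\ge\prod_{i=1}^r\PP(\lambda_iZ^2\ge t)=\PP\bigl(\Err_d(X^2)\ge t\bigr).
\]
Integrating over $t$ proves Conjecture~\ref{conj} at this rank. For $r\le d$ its left side is zero.

\emph{Part (b).} Since $Y^2\preceq W_r(Y^2)$, Karamata's inequality gives
\[
\sum_{i=1}^p\psi(Y_i^2)\ge\sum_{i=1}^r\psi\bigl(W_r(Y^2)_i\bigr)+(p-r)\psi(0).
\]
Now apply \eqref{eq:main} with $\chi=e^{\theta\psi}$.

\emph{Part (c).} For $\tau\ge0$, put $G_\tau(u)=\sum_i\min(u_i,\tau)-d\tau$. Bounding the $d$ largest terms by $\tau$ and the others by $u_i$ gives $G_\tau(u)\le\Err_d(u)$, with equality at $\tau_0=u_{[d+1]}$. This is the threshold identity used by \citet{GJL}. We integrate over the threshold instead of fixing it, and set
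\[
I(u)=\theta\int_0^\infty\exp\bigl(\theta(G_\tau(u)-\varepsilon\tau)\bigr)\,d\tau .
\]
Since $\tau_0\le\Err_d(u)$, for $\tau\ge\tau_0$ we have
\[
G_\tau(u)-\varepsilon\tau\ge(1-\varepsilon)\Err_d(u)-(d+\varepsilon)(\tau-\tau_0).
\]
The two bounds on $G_\tau$ give
\[
\frac{e^{(1-\varepsilon)\theta\Err_d(u)}}{d+\varepsilon}\le I(u)\le\frac{e^{\theta\Err_d(u)}}{\varepsilon}.
\]
Part (b) with $\psi(u)=\min(u,\tau)$ and Tonelli's theorem give $\E I(X^2)\le\E I(Y^2)$. Combining this with the last display proves (c).
\end{proof}

\paragraph{Quantitative interpretation.}
Take a standard Gaussian vector on a subspace of dimension $r=d+1$, in any ambient dimension. By Theorem~\ref{thm}(a), the least mean-square error over all orthonormal bases is exactly
\[
\int_0^\infty\PP(Z^2\ge t)^r\,dt,
\]
which is asymptotic to $\pi/r^2$. The least probability that the error is at least $t$ is exactly $\PP(Z^2\ge t)^r$. For comparison, the correlation-gap constant of \citet{GJL} at this rank is $1-r^{-1}(1-1/r)^{r-1}$. It bounds the retained energy by $r+e^{-1}+o(1)$. This exceeds the total energy $r$, so for large $r$ that bound places no restriction on the error.

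\end{document}
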